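# Index Policies for Online Fulfillment with Initial Inventory Placement: Square-Root Regret and the Value of One Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study joint inventory placement and online fulfillment of a single item. Orders are i.i.d. over finitely many regions, and total inventory is at most a fixed fraction $\theta<1$ of the horizon $T$. Many fulfillment rules are *index policies*: each warehouse quotes an index that depends on the region, the period and, monotonically, its own stock, and the best quote wins. Examples include inventory balancing and the greedy policy of any separable convex value function approximation. We prove that on any network containing a certain pattern of six warehouses, *every* index policy has regret $\Omega(\sqrt T)$ under *every* placement. The pattern occurs on an open set of instances, and with probability tending to one in large random Euclidean networks. We then show that, on every network, recomputing the indices *once*, at a state-dependent time, gives regret bounded independently of $T$. On networks containing the pattern, one network-wide update is therefore necessary and sufficient for index policies to attain constant regret.

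## 1. Introduction

A retailer that ships from many warehouses must decide what a unit of stock at each of them is worth. The exact answer depends on the entire inventory vector. The usual simplification gives each warehouse its own opportunity-cost curve, a function of time and of that warehouse's stock. An order then goes to the warehouse with the smallest sum of shipping and opportunity cost. Inventory balancing, protection levels and dynamic programming decomposition are all variations on this idea. We call such rules index policies.

Arlotto, Keskin and Wei (2024) showed that fulfillment policies should be compared with the placement of inventory taken into account. Probabilistic fulfillment has constant regret at nondegenerate inventories, yet it can lose $\Omega(\sqrt T)$ against the best offline placement, however its own placement is chosen. Score-based fulfillment keeps a constant regret. Both policies consult the whole network in every period. This leaves a more basic question open: is network-wide information needed at all, or would well-designed curves and a well-chosen placement do as well?

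We obtain three results.

1. **Every index policy can fail.** If the network contains a six-warehouse pattern that we call a *fork*, every index policy has regret $\Omega(\sqrt T)$ under every placement (Theorem 3.3). The curves must be monotone in stock. They may otherwise be arbitrary, random, specific to each region and period, and recomputed at a fixed number of equally spaced times. The order $\sqrt T$ is tight.
2. **The failure is typical of large networks.** When warehouses and regions are scattered uniformly in a square and shipping costs are distances, a fork is present with probability tending to one (Theorem 3.4).
3. **One well-timed update removes it.** On every network and for every placement, constant regret against the offline cost of that placement is attained by an index policy whose curves are replaced once (Theorem 3.6). No nondegeneracy is assumed.

Placement is essential to the first result. On every network, and for almost every exogenous inventory ratio, some index policy has constant regret with no update (Proposition 3.5). A good placement, however, leaves each warehouse of a fork with a random surplus or shortage of order $\sqrt T$. These imbalances must be cleared by irreversible cross-shipments. We show that an index policy with small regret must clear each imbalance at a pace proportional to its size, and that monotone curves cannot sustain this pace while choosing the right lanes.

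### 1.1. Literature Review

Constant regret without nondegeneracy is due to Arlotto and Gurvich (2019), Bumpensanti and Wang (2020), and Vera and Banerjee (2021). Li and Zhang (2026) attain it without solving linear programs, by updating a network-wide primal solution in every period. Arlotto et al. (2024) introduced the model and the regret notion used here. Epstein and Ma (2024) give multiplicative guarantees for offline placement.

Index policies appear as inventory balancing in Mehta et al. (2007) and Golrezaei et al. (2014). They also arise from separable value functions, as studied in network revenue management by Topaloglu (2009) and Kunnumkal and Talluri (2016). Balancing rules have bounded loss when the objective is the number of lost sales and the network is sufficiently flexible (Asadpour et al., 2020; Xu et al., 2020). Related rules have constant regret under nondegeneracy (Gupta, 2024; He et al., 2025). Proposition 3.5 is in the spirit of these results, and we include it for contrast.

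The closest lower bounds concern particular controls. Talluri and van Ryzin (1998) show that additive bid prices need not be exactly optimal. Jasin and Kumar (2013) prove square-root losses for bid prices and booking limits derived from the fluid program. Bumpensanti and Wang (2020) and Arlotto et al. (2024) do so for probabilistic re-solving, which is not an index policy. John et al. (2025) study decoupled policies in a different multi-location inventory model. We know of no earlier regret lower bound in this model that grows with $T$ and holds for all monotone curves and all placements.

The idea of a single, state-triggered re-optimization comes from Reiman and Wang (2008), who obtain $o(\sqrt T)$ regret in network revenue management. Bumpensanti and Wang (2020) obtain constant regret with $O(\log\log T)$ re-solves. For fulfillment with $\theta<1$, we obtain constant regret with one. Our comparison lemma is a discrete form of the principle that monotone, mass-preserving maps are $\ell_1$-nonexpansive (Crandall and Tartar, 1980).

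## 2. Joint Inventory Placement and Online Fulfillment Model

There are warehouses $[I]$, regions $[J]$ and periods $1,\dots,T$. One order arrives in each period. It comes from region $j$ with probability $\lambda_j>0$, independently of the past. The order is immediately assigned an *option* $i\in\{0\}\cup[I]$ at cost $c_{ij}\ge0$. Option $0$ loses the sale. Any other option uses one unit from that warehouse.

An *instance* is a triple $(c,\lambda,\theta)$ with $0<\theta<1$. The initial placement $\kappa$ is chosen from
$$U=\Big\{\kappa\in\mathbb Z_+^I:\ \sum_i\kappa_i\le\theta T\Big\}.$$
We write $\kappa(t)$ for the stock at the start of period $t$, $Z$ for the vector of total demands, and $c^\pi(\kappa)$ for the total cost of a nonanticipating policy $\pi$. A set used as a subscript denotes a sum, as in $\kappa_S=\sum_{i\in S}\kappa_i$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on the instance, and $C$ may change from line to line.

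### 2.1. Deterministic Fulfillment Problem

For stock $\kappa$ and demand $z$, let
$$F(\kappa,z)=\min_{x,\ell\ge0}\Big\{\sum_{i,j}c_{ij}x_{ij}:\ \sum_{i=0}^I x_{ij}=z_j\ \ (j\in[J]),\quad \sum_jx_{ij}+\ell_i=\kappa_i\ \ (i\in[I])\Big\}.\tag{1}$$
Here $\ell_i$ is unsold stock. The function $F$ is convex and Lipschitz, and $c^\pi(\kappa)\ge F(\kappa,Z)$ on every path.

### 2.2. Minimum-Inventory Regret

Let $\mathrm{OFF}_T=\min_{\kappa\in U}\mathbb E F(\kappa,Z)$, and let $\kappa^{\rm off}$ attain the minimum. The *fixed-inventory regret* of $\pi$ at $\kappa$ is $\mathbb E[c^\pi(\kappa)-F(\kappa,Z)]$. Following Arlotto et al. (2024), its *minimum-inventory regret* is
$$\min_{\kappa\in U}\mathbb E\,c^\pi(\kappa)-\mathrm{OFF}_T.$$
This is at most the fixed-inventory regret at $\kappa^{\rm off}$.

### 2.3. Defaults and Moves

Fix a price $\mu\ge0$ that maximizes $\sum_j\lambda_ju_j-\theta\mu$, where
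$$u_j=\min\Big\{c_{0j},\ \mu+\min_{i\in[I]}c_{ij}\Big\}.$$
By duality, the maximum is the least cost of handling the fluid demand $\lambda$ with $\theta$ freely placed units. Scaling and rounding such a placement gives
$$\mathrm{OFF}_T\le T\Big(\sum_j\lambda_ju_j-\theta\mu\Big)+O(\sqrt T).\tag{2}$$

The *default* $o(j)$ of region $j$ is a fixed option attaining $u_j$. In a tie we choose a warehouse rather than option $0$. Departures from the defaults are described by a directed multigraph on $\{0\}\cup[I]$:

- Each region $j$ and option $i\ne o(j)$ *generate* an arc $i\to o(j)$ of cost $c_{ij}+\mu\mathbf 1\{i\ne0\}-u_j\ge0$.
- Each warehouse has a *disposal* arc $i\to0$ of cost $\mu$.

An order that receives a non-default option is a *move* over the corresponding arc. A unit left at the end is a move over a disposal arc.

Given potentials $q\in\mathbb R^I$, with $q_0=0$, the *adjusted cost* of an arc $i\to k$ is its cost plus $q_i-q_k$. For a feasible solution of (1), the total adjusted cost of all moves equals
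$$\sum_{i,j}c_{ij}x_{ij}+\sum_i(\mu+q_i)\kappa_i-\sum_j(u_j+q_{o(j)})z_j.\tag{3}$$
Thus, for fixed $(\kappa,z)$, differences in cost equal differences in adjusted cost.

## 3. Index Policies With and Without an Update

In this section, we define the policies and state the main results.

### 3.1. Index Policies

**Definition 3.1.** An **index policy** specifies, for every period $t$ and region $j$, a real number $g_{0jt}$ and nonincreasing functions $g_{ijt}:\mathbb Z_+\to\mathbb R\cup\{\infty\}$ with $g_{ijt}(0)=\infty$. An order from $j$ in period $t$ receives the option with the smallest index among
$$g_{0jt},\ g_{1jt}(\kappa_1(t)),\ \dots,\ g_{Ijt}(\kappa_I(t)).$$
Ties follow a priority order fixed for each $(t,j)$. The curves and priorities may depend on the instance, the horizon, the placement, and a random seed independent of demand.

For example, suppose that the cost-to-go is approximated by $\sum_i h_{it}(\kappa_i)$ with each $h_{it}$ convex. The greedy policy has index $c_{ij}+h_{i,t+1}(\kappa_i-1)-h_{i,t+1}(\kappa_i)$, which is nonincreasing in $\kappa_i$. Myopic fulfillment and static randomized routing are also index policies.

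For $\eta\in(0,1]$, let $\Pi_\eta$ consist of the policies that act arbitrarily until $\lfloor\eta T\rfloor$ periods remain, and then follow an index policy chosen from the history so far. Index policies form $\Pi_1$. A policy that recomputes its curves at a fixed number of equally spaced times lies in $\Pi_\eta$ for some fixed $\eta$.

The obstruction is a set $G$ of six warehouses joined by five designated arcs, called *links*:
$$\begin{array}{ccccccccc}b_1'&\to&b_1&\leftarrow&a&\to&b_2&\leftarrow&b_2'\\&&&&\downarrow\\&&&&a'\end{array}$$
The *senders* $a,b_1',b_2'$ have sign $\sigma_i=1$. The *receivers* $a',b_1,b_2$ have sign $\sigma_i=-1$. The links $a\to b_k$ are *inner*, and the other three are *outer*.

The *exits* of a sender are its cheapest arcs to $0$. The exits of a receiver are its cheapest arcs from $0$. Let $w_i$ be the cost of the exits of $i$. The *saving* of a link $i\to k$ is $w_i+w_k$ minus its cost. Denote the savings of $a\to a'$, $b_k'\to b_k$ and $a\to b_k$ by $v_0$, $v_k$ and $V_k$, respectively. Finally, for $\nu\in\mathbb R^G$ define
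$$q_i=\sigma_i(\nu_i-w_i)\quad(i\in G),\qquad q_i=0\quad(i\notin G).\tag{4}$$

**Definition 3.2.** This configuration is a **fork** if the following hold.

- **(F1)** Each warehouse of $G$ is the default of some region, and every arc touching $G$ has positive cost.
- **(F2)** $\max\{v_0,v_k\}<V_k<v_0+v_k$ for $k=1,2$.
- **(F3)** No region generates more than one arc that is a link or an exit of a sender.
- **(F4)** For every $\nu\in[0,\max_kV_k]^G$, each arc that touches $G$ and is neither a link nor an exit has positive adjusted cost under (4).

Condition (F2) says that an inner link is better than either adjacent outer link, but worse than the two together. It implies that all savings are positive. Condition (F4) says that the remaining lanes touching $G$ are not competitive. The rest of the network is unrestricted.

**Theorem 3.3.** *Suppose that the instance contains a fork, and let $\eta\in(0,1]$. There are $\varepsilon>0$ and $T_0$, depending on the instance and $\eta$, such that*
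$$\mathbb E\,c^\pi(\kappa)-\mathrm{OFF}_T\ \ge\ \varepsilon\sqrt T\qquad\text{for all }T\ge T_0,\ \kappa\in U,\ \pi\in\Pi_\eta.$$

Score-based fulfillment has constant minimum-inventory regret (Arlotto et al., 2024, Theorem 3.2). Hence the same order of loss holds against the best *online* policy and placement.

Example 5.1 gives an open set of instances with a fork. The next theorem concerns large versions of the random networks used in the experiments of Arlotto et al. (2024).

**Theorem 3.4.** *Fix $\theta\in(0,1)$ and an integer $k\ge1$. Place $n$ warehouses and $kn$ equally likely regions independently and uniformly in the unit square. Let shipping costs be Euclidean distances, and let every lost sale cost $2$. The probability that the instance contains a fork tends to one as $n\to\infty$.*

The following proposition shows that the rate in Theorem 3.3 is tight, and that the loss is absent at generic exogenous inventories.

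**Proposition 3.5.** *For every instance and every $\kappa\in U$, some index policy has fixed-inventory regret $O(\sqrt T)$. Suppose further that $\kappa=\lfloor T\bar\kappa\rfloor$ for a fixed $\bar\kappa$ with $\bar\kappa_S\ne\lambda_R$ for all $S\subseteq[I]$ and all nonempty $R\subseteq[J]$. Then this regret is bounded by a constant depending on the instance and $\bar\kappa$.*

### 3.2. Index Policies with One Update

An **index policy with one update** follows one index policy up to a stopping time. It then reads the stock vector, selects a second index policy, and follows it to the end.

**Theorem 3.6.** *For every instance there is a constant $C$ such that, for every $T$ and every $\kappa\in U$, some index policy with one update has fixed-inventory regret at most $C$. In particular, its minimum-inventory regret is at most $C$.*

The policy solves two linear programs. The update occurs when some warehouse finds its own stock too far from its plan, or at a fixed deadline. The indices are region-specific, and our bound on $C$ can be exponential in $I+J$.

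## 4. Regret Analysis

Section 4.1 proves Theorem 3.3. Section 4.2 proves Proposition 3.5 and Theorem 3.6.

### 4.1. Minimum-Inventory Regret Analysis for Index Policies

The proof has three steps. Assuming small regret, we first find twelve nearly optimal runs that share their final orders but enter the final stretch with different imbalances. We then compare these runs to determine the pace at which imbalances are cleared. Finally, we show that this pace contradicts monotonicity.

We begin with the comparison tool.

**Lemma 4.1.** *Consider two runs of one deterministic index policy that face the same orders, with stocks $\kappa^1(t)$ and $\kappa^2(t)$. For $S\subseteq[I]$, the quantity*
$$\sum_{i\in S}\big(\kappa^2_i(t)-\kappa^1_i(t)\big)^+$$
*increases by at most one per period. It can increase only when run 1 ships from $S$ and run 2 ships from a warehouse outside $S$.*

*Proof.* Term $i$ increases only if $\kappa_i^2\ge\kappa_i^1$, run 1 chooses $i$, and run 2 chooses some $k\ne i$. The index of $i$ is no larger in run 2 than in run 1. Since $k$ loses to $i$ in run 1 and beats it in run 2, the index of $k$ is strictly smaller in run 2. Hence $k$ is a warehouse and $\kappa_k^2>\kappa_k^1$. If $k\in S$, term $k$ decreases by one. Q.E.D.

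**Scenarios.** A scenario assigns a magnitude $m_i\ge0$ to each $i\in G$. It represents a surplus at a sender and a shortage at a receiver. We use the four triples
$$(m_a,m_{b_1},m_{b_2})\in\{(1,1,0),\ (1,0,1),\ (2,1,1),\ (2,2,0)\},$$
each of which satisfies $m_a=m_{b_1}+m_{b_2}$. Each triple comes in three versions, and each version has its own vector $\nu$. With $V=\min\{V_1,V_2\}$, these are:

| Version | $m_{a'}$ | $m_{b_k'}$ | $\nu_a$ | $\nu_{b_k}$ | $\nu_{a'}$ | $\nu_{b_k'}$ |
|---|---|---|---|---|---|---|
| full | 2 | 2 | $v_0$ | $v_k$ | 0 | 0 |
| short | 2 | 0 | $V$ | $V_k-V$ | 0 | $v_k$ |
| long | 0 | 2 | 0 | $V_k$ | $v_0$ | 0 |

Under (4), an exit of $i$ has adjusted cost $\nu_i$. A link $i\to k$ has adjusted cost $\nu_i+\nu_k$ minus its saving. By (F2) and (F4), all adjusted costs in the network are nonnegative in each version.

An *error* is a move with positive adjusted cost. Moves touching $G$ other than links and exits are always errors. By (F2), the following are errors as well:

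- in a full scenario, the inner links and the exits of $a,b_1,b_2$;
- in a short scenario, all moves touching $a$ except inner links;
- in a long scenario, all moves touching $b_1$ or $b_2$ except inner links.

Every scenario has an error-free *plan* that makes exactly $m_i$ link and exit moves at each $i\in G$. The full plan sends $m_a,m_{b_1},m_{b_2}$ over the respective outer links. The short and long plans send $m_{b_k}$ over $a\to b_k$. In all cases, what remains at $a',b_1',b_2'$ goes through exits.

**Levels.** Split the horizon into three segments. The first has $T-\lfloor\eta T\rfloor$ periods, and the other two divide the rest as evenly as possible. Let $t_0$ be the first period of the third segment. Define the *level*
$$y_i(t)=\kappa_i(t)-\#\{\text{orders in periods }t,\dots,T\text{ whose default is }i\}.$$
Default decisions do not change levels. A move $i\to k$ lowers $y_i$ by one and raises $y_k$ by one, where node $0$ has no level. The final level $y_i(T+1)$ is the unsold stock at $i$.

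Let $H=M\sqrt T$, where $M$ is a large constant chosen at the end. We write $\lesssim$ and $\approx$ for inequality and equality up to an additive $O(\sqrt T)$. *The implied constants do not depend on $M$ or $\eta$*, although the threshold for large $T$ may.

**Lemma 4.2.** *For every $M$ and $\eta$ there is $\varepsilon\in(0,1)$ with the following property. Suppose that $T$ is large, $\kappa\in U$, and a deterministic $\pi\in\Pi_\eta$ satisfies $\mathbb E\,c^\pi(\kappa)\le\mathrm{OFF}_T+\varepsilon\sqrt T$. Then there are twelve arrival sequences, one per scenario, that agree on the first and third segments and satisfy:*

*(a) each run makes $O(\sqrt T)$ errors;*

*(b) in each run, $y_i(t_0)\approx\sigma_im_iH$ for all $i\in G$.*

*Proof.* *Step 1: the placement.* Let $x^*$ solve (1) at $(\kappa,\lambda T)$. By Jensen's inequality,
$$F(\kappa,\lambda T)\le\mathbb E F(\kappa,Z)\le\mathrm{OFF}_T+\sqrt T.$$
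Use (2), (3) with $q=0$, and $\sum_i\kappa_i\le\theta T$. They show that the moves of $x^*$ have total cost $O(\sqrt T)$. So $x^*$ sends $O(\sqrt T)$ over each arc of positive cost. By (F1) and the tie rule for defaults, this has three consequences:

- For $i\in G$, we have $\kappa_i\approx T\sum_{j:o(j)=i}\lambda_j$.
- If $o(j)\in G\cup\{0\}$, then $x^*_{o(j)j}\approx\lambda_jT$.
- In every scenario, the adjusted cost of $x^*$ is $O(\sqrt T)$.

Moreover, some region $j_0$ has $x^*_{0j_0}\ge(1-\theta)T/J$. For large $T$, rejection at $j_0$ is therefore either the default or a move of zero cost. In particular, $o(j_0)\notin G$.

*Step 2: shifted demand.* For each $i\in G$, choose a region $j(i)$ with default $i$. Given a scenario, put
$$\xi_{j(i)}=-\sigma_im_i,\qquad \xi_{j_0}=\sum_{i\in G}\sigma_im_i,$$
and let the other entries of $\xi$ be zero. The entries sum to zero.

Modify $x^*$ by adding $H\xi_{j(i)}$ to $x^*_{i\,j(i)}$, adding $H\xi_{j_0}$ to $x^*_{0j_0}$, and carrying out $H$ times the scenario's plan. Every stock constraint is preserved. Every entry that is reduced was of order $T$. The result is thus feasible for $(\kappa,\lambda T+H\xi)$ when $T$ is large, and its adjusted cost is still $O(\sqrt T)$.

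By (3), the least adjusted cost is Lipschitz in demand. Call a run *good* if $c^\pi(\kappa)-F(\kappa,Z)\le\sqrt T$. We obtain:

(i) A good run with $Z\approx\lambda T+H\xi$ has adjusted cost $O(\sqrt T)$, so it makes $O(\sqrt T)$ errors.

(ii) A good run with $Z\approx\lambda T$ has unadjusted move cost $O(\sqrt T)$, so it makes $O(\sqrt T)$ moves touching $G$.

*Step 3: choosing the sequences.* Say that a segment has *shift* $\zeta$ if each of its demand counts is within $\sqrt T$ of its mean plus $\zeta_j$. By the multivariate central limit theorem, there is $p_*>0$, depending on the instance, $M$ and $\eta$, such that each of the following events has probability at least $p_*$ for large $T$:

- shift $0$ in the first segment;
- shift $H\xi$ in the second segment;
- shift $0$ in the third segment;
- shift $-H\xi$ in the third segment.

Only finitely many vectors $\xi$ can occur, so $p_*$ does not depend on $\kappa$.

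Draw a first segment $\omega_1$ and a third segment $\omega_3$, each conditioned on shift $0$. For each scenario, draw a second segment $\omega_2$ conditioned on shift $H\xi$ and an alternative third segment $\omega_3'$ conditioned on shift $-H\xi$. Make all draws independent. This gives 24 sequences of the forms $(\omega_1,\omega_2,\omega_3)$ and $(\omega_1,\omega_2,\omega_3')$.

By Markov's inequality, an unconditioned run fails to be good with probability at most $\varepsilon$. Each of our sequences therefore fails with probability at most $\varepsilon/p_*^3$. If $\varepsilon<p_*^3/24$, some draw makes all 24 runs good.

Keep the twelve sequences $(\omega_1,\omega_2,\omega_3)$. Statement (i) gives (a). By nonanticipativity, each of these runs agrees before $t_0$ with the run on $(\omega_1,\omega_2,\omega_3')$, to which (ii) applies. Hence $y_i(t_0)\approx y_i(1)\approx\sigma_im_iH$, which is (b). Q.E.D.

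The twelve runs share their first segment, so they use the same curves. They also share their third segment, so from $t_0$ onward differences of levels equal differences of stocks. For $t_0\le t\le T+1$, define the *progress* of $i\in G$ by
$$\rho_i(t)=\sigma_i\big(y_i(t_0)-y_i(t)\big).$$
By Lemma 4.2(a),
$$\rho_i(t)\approx\#\{\text{link and exit moves at }i\text{ in periods }t_0,\dots,t-1\}.\tag{5}$$
In particular, $\rho_i(t)\gtrsim0$.

**Lemma 4.3.** *Uniformly over $t_0\le t\le T+1$:*

*(a) For each triple, $y_i^{\rm short}(t)\lesssim y_i^{\rm full}(t)\lesssim y_i^{\rm long}(t)$ for all $i\in G$.*

*(b) If two full scenarios give the same magnitude to some $i\in\{a,b_1,b_2\}$, then their values of $\rho_i(t)$ agree up to $O(\sqrt T)$.*

*Proof.* Suppose that, for an order from region $j$, one run ships from $i\in G$, another ships from a different warehouse $k$, and neither makes an error. We claim that $i$ and $k$ are the ends of a link used by one of the two runs.

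The first decision is a default, a link or an exit, so $o(j)\in G\cup\{0\}$. Suppose that $k\notin G$. Then $k\to o(j)$ has positive adjusted cost, by (F4) if $o(j)\in G$ and by the tie rule if $o(j)=0$. This is impossible, so $k\in G$. By (F3), one of $i,k$ is the default. The other decision is then a link, which proves the claim.

For (a), the inequalities hold at $t_0$ by Lemma 4.2(b). Apply Lemma 4.1 with $S=G$. By the claim, the sum can grow only in the $O(\sqrt T)$ periods containing an error.

For (b), let $S=\{i,i'\}$. The two runs agree on $S$ at $t_0$, up to $O(\sqrt T)$. The only links with exactly one end in $S$ are inner links, and these are errors in full runs. Apply Lemma 4.1 in both directions. Q.E.D.

The next proposition shows that $a$ must keep pace with $b_1$ and $b_2$ in a full run, although almost nothing is shipped between them.

**Proposition 4.4.** *Fix a triple, and let $N(t)$ count the inner-link moves of a run in periods $t_0,\dots,t-1$. Uniformly in $t$,*
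$$\rho_a^{\rm full}(t)\approx\rho_{b_1}^{\rm full}(t)+\rho_{b_2}^{\rm full}(t)\qquad\text{and}\qquad N^{\rm short}(t)\gtrsim\rho_a^{\rm full}(t).$$

*Proof.* In the short run, the only moves at $a$ that are not errors are inner links. Lemma 4.3(a) and (5) give
$$\rho_a^{\rm full}\lesssim\rho_a^{\rm short}\approx N^{\rm short}\lesssim\rho_{b_1}^{\rm short}+\rho_{b_2}^{\rm short}\lesssim\rho_{b_1}^{\rm full}+\rho_{b_2}^{\rm full}.$$
In the long run, the only moves at $b_1,b_2$ that are not errors are inner links. Therefore
$$\rho_{b_1}^{\rm full}+\rho_{b_2}^{\rm full}\lesssim\rho_{b_1}^{\rm long}+\rho_{b_2}^{\rm long}\approx N^{\rm long}\lesssim\rho_a^{\rm long}\lesssim\rho_a^{\rm full}.$$
Q.E.D.

We now complete the lower bound.

*Proof of Theorem 3.3.* Suppose that the bound fails for some large $T$, with $\varepsilon$ taken from Lemma 4.2. By fixing the random seed, we may assume that the policy is deterministic. Consider the twelve runs, and label the full runs by their triples.

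Let $\alpha(t)=\rho_a^{110}(t)$. Lemma 4.3(b) gives $\rho_a^{101}\approx\alpha$. Proposition 4.4 and (5) then give $\rho_{b_1}^{110}\lesssim\alpha$ and $\rho_{b_2}^{101}\lesssim\alpha$. Using the same results again,
$$\rho_{b_1}^{220}\lesssim\rho_a^{220}\approx\rho_a^{211}\approx\rho_{b_1}^{211}+\rho_{b_2}^{211}\approx\rho_{b_1}^{110}+\rho_{b_2}^{101}\lesssim2\alpha.\tag{6}$$

Disposal at $a$ is an error in a full run, so $\alpha(T+1)\approx H$. For large $M$, there is therefore a first time $t^*$ with $\alpha(t^*)\ge H/4$. By (6), throughout $[t_0,t^*]$ the full run $(2,2,0)$ satisfies
$$y_a\gtrsim\tfrac32H,\qquad y_{b_1}\lesssim-\tfrac32H.$$
By (5), the short run $(1,1,0)$ satisfies $y_a\lesssim H$ and $y_{b_1}\gtrsim-H$. For large $M$, this full run thus has more stock at $a$, and less at $b_1$, than this short run throughout $[t_0,t^*]$.

By Proposition 4.4, the short run makes at least $H/4-O(\sqrt T)$ inner-link moves during $[t_0,t^*)$. Only $O(\sqrt T)$ of them go to $b_2$. Indeed, $y_{b_2}(t_0)\approx0$ and disposal at $b_2$ is an error, so $\rho_{b_2}(T+1)\approx0$ and (5) applies. Hence the short run uses $a\to b_1$ at least $H/4-O(\sqrt T)$ times during $[t_0,t^*)$.

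In each such period, $a$ beats $b_1$ in the short run. By monotonicity, $a$ also beats $b_1$ in the full run $(2,2,0)$. That run therefore departs from the default $b_1$ and makes a move into $b_1$. By (F3), this move is not the outer link, so it is an error.

The full run $(2,2,0)$ thus makes at least $M\sqrt T/4-O(\sqrt T)$ errors. The implied constants do not depend on $M$, so a large enough $M$ contradicts Lemma 4.2(a). Q.E.D.

### 4.2. Regret Analysis for Index Policies with One Update

View (1) as a flow problem whose vertices are $0$, the warehouses and the regions. It has an edge $ij$ for each $x_{ij}$ and a *slack edge* $i0$ for each $\ell_i$. Break ties by a fixed, sufficiently small cost perturbation under which no cycle has zero cost. This selects a unique optimal solution $x(\kappa,z)$, and
$$\|x(\kappa,z)-x(\kappa',z)\|_\infty\le\|\kappa-\kappa'\|_1.\tag{7}$$
To see (7), decompose the difference conformally into paths and cycles. A cycle would improve one of the two solutions, and the paths carry at most $\|\kappa-\kappa'\|_1$ in total.

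The solution is supported on a spanning tree $\mathcal T$ that is an optimal basis for the original costs. Call a warehouse *binding* if its slack edge is not in $\mathcal T$. The tree has dual prices $p_i\ge0$ and $\hat u_j$, with $p_0=0$. They satisfy $c_{ij}+p_i\ge\hat u_j$, with equality on $\mathcal T$, and $p_i=0$ unless $i$ is binding.

The *loss* $L$ of a run relative to $\mathcal T$ is the number of orders handled over non-tree edges, plus the number of units left at binding warehouses. There are finitely many trees, so weak duality gives
$$c^\pi(\kappa)-F(\kappa,Z)\le c^\pi(\kappa)-\hat u\cdot Z+p\cdot\kappa\le CL.\tag{8}$$
This holds on every path and for every such tree, whichever right-hand side produced it.

A *leaf* is a warehouse of degree one in $\mathcal T$. The *margin* $\Delta$ is the least flow on a tree edge that does not touch a leaf. Deleting such an edge separates from $0$ a set $S$ of warehouses and a nonempty set $R$ of regions. The flow on that edge is
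$$|\kappa_S-z_R|.\tag{9}$$

The following lemma is proved in Appendix A.

**Lemma 4.5.** *Consider $\tau$ periods and an integer stock vector $\kappa$. Let $\mathcal T$ and $\Delta$ be the tree and margin of $x(\kappa,\lambda\tau)$. Let $D_j(t)$ count the orders from $j$ in the first $t$ periods, and put*
$$W=1+\max_j\max_{t\le\tau}|D_j(t)-\lambda_jt|.$$
*Some index policy satisfies $\mathbb EL\le C+C\,\mathbb E\big[W\mathbf 1\{\Delta\le CW\}\big]$.*

*Proof of Proposition 3.5.* Take $\tau=T$. Doob's inequality gives $\mathbb EW^2=O(T)$. By (8) and Lemma 4.5, the regret is $O(\sqrt T)$. It is also $O(1+T/\Delta)$, because $W\mathbf 1\{\Delta\le CW\}\le CW^2/\Delta$. Under the condition on $\bar\kappa$, formula (9) shows that $\Delta$ grows linearly in $T$. Q.E.D.

The idea behind Theorem 3.6 is to update when about $\sqrt T$ periods remain. The noise still to come is then of order $T^{1/4}$, while past noise has spread the margin over a range of order $\sqrt T$. The margin is too small with probability of order $T^{-1/4}$, and the loss in that case is of order $T^{1/4}$.

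*Proof of Theorem 3.6.* We may assume that $T$ is large. Put $h=\lceil\sqrt T\rceil$ and $\beta=\min_j\lambda_j/(4(I+1))$.

*The policy.* Start from the plan $\bar x=x(\kappa,\lambda T)$ and build a timetable for the first $T-h$ periods. In each period and for each $j$, schedule an option $i$ with the largest entry $\bar x_{ij}$, and reduce that entry by $\lambda_j$. This is the score rule of Vera and Banerjee (2021) applied to the fluid plan.

Let $\bar x^s$ and $\bar\kappa^s$ be the planned flow and stock when $s$ periods remain, and let $\kappa^s$ be the actual stock. A scheduled entry is at least $4\beta s$ before it is reduced, so the plan stays nonnegative. By complementary slackness, $\bar x^s=x(\bar\kappa^s,\lambda s)$. Every edge scheduled earlier has $\bar x^s_{ij}\ge4\beta s-1$.

The policy follows the timetable, which is an index rule, until
$$s=h\qquad\text{or}\qquad|\kappa_i^s-\bar\kappa_i^s|\ge\beta s/I\ \text{ for some }i.$$
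No scheduled warehouse is empty before this time, because its planned stock is at least $4\beta s$. Let $\tau$ be the number of periods that remain. The policy now computes $x(\kappa^\tau,\lambda\tau)$ and switches to the index policy of Lemma 4.5. Below, $\mathcal T$, $\Delta$ and $W$ refer to this residual problem.

*The timetable causes no loss.* A stock deviation changes by at most one per period. Hence
$$\|\kappa^\tau-\bar\kappa^\tau\|_1\le\beta(\tau+1)+I\le2\beta\tau.$$
By (7), every edge scheduled before the update carries at least $\beta\tau$ in the new solution. All these edges therefore lie in $\mathcal T$. Apply (8) to the whole run, and apply Lemma 4.5 conditionally on the history at the update. The regret is at most
$$C+C\,\mathbb E\big[W\mathbf 1\{\Delta\le CW\}\big].\tag{10}$$

*The margin.* Suppose that the edge attaining the margin carries less than $\beta\tau$, and let $S,R$ be the sets that it cuts off. This edge was not scheduled before the update, so no scheduled edge crosses the cut. Thus all earlier orders from $R$ were shipped from $S$, and $S$ shipped nothing else. By (9), its flow is at least $|\kappa_S-Z_R|-JW$, where $\kappa$ is the initial placement. Consequently,
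$$\Delta\ge\min\{\beta\tau,\ \Gamma-JW\},\qquad\text{where }\ \Gamma=\min_{S\subseteq[I],\ \emptyset\ne R\subseteq[J]}|\kappa_S-Z_R|.$$
Since $\mathbb E[W^2\mid\tau]\le C\tau$, the event $\{\beta\tau\le CW\}$ contributes $O(1)$ to (10). It remains to prove that
$$\mathbb E\big[W\mathbf 1\{\Gamma\le CW\}\big]=O(1).\tag{11}$$

*A small margin is unlikely.* Consider the events $A_k=\{2^kh\le\tau<2^{k+1}h\}$ for $k\ge0$. On $A_k$ we have $W\le W_k$, where
$$W_k=1+2\max_j\max_{s\le\min\{2^{k+1}h,\,T\}}\big|\#\{\text{orders from }j\text{ in the last }s\text{ periods}\}-\lambda_js\big|.$$
Doob's inequality gives $\mathbb EW_k^4\le C(2^kh)^2$.

Under the timetable, each stock deviation is a partial sum of independent, centered variables bounded by one. Define these variables for the whole timetable, regardless of when the update occurs. Divide the horizon into thirds. For $k\ge1$, let $E_{kl}$ be the event that, for some warehouse, a partial sum started at the beginning of third $l$ reaches absolute value $\beta2^kh/(3I)$ within that third. Let $E_{0l}$ be the sure event.

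Then $A_k\subseteq E_{k1}\cup E_{k2}\cup E_{k3}$. The maximal Hoeffding inequality gives $\mathbb P(E_{kl})\le C\exp(-4^k/C)$. Since $W\le T+1$, the values of $k$ with $2^{k+1}h>T/4$ contribute $o(1)$ to (11).

For the other values of $k$, the variable $W_k$ depends only on the last third. Given $l$, choose one of the first two thirds other than $l$, and condition on all orders outside it. This fixes $W_k$ and $E_{kl}$.

If $\emptyset\ne R\ne[J]$, then $Z_R$ is now a constant plus a binomial variable whose atoms are $O(T^{-1/2})$. If $R=[J]$, then $|\kappa_S-Z_R|\ge(1-\theta)T$. A union bound shows that the conditional probability of $\{\Gamma\le CW_k\}$ is $O(W_k/\sqrt T)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[W_k\mathbf 1\{\Gamma\le CW_k\}\mathbf 1_{E_{kl}}\big]\le\frac{C}{\sqrt T}\,(\mathbb EW_k^4)^{1/2}\,\mathbb P(E_{kl})^{1/2}\le C\,2^k\exp(-4^k/C).$$
Summing over $k$ and $l$ proves (11). None of the constants depends on $\kappa$. Q.E.D.

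## 5. Examples

We first give a small instance containing a fork.

**Example 5.1.** Take the six warehouses of $G$, one additional depot, and nine equally likely regions. Let $8/9<\theta<1$. Every lost sale costs $5$.

- Each sender has one region that it serves at cost $1$.
- Each link has one region. Its receiver serves that region at cost $1$. Its sender serves it at cost $2$ for an inner link and $3$ for an outer link.
- The depot serves the ninth region at cost $4$.
- All other shipments cost $6$.

Here $\mu=1$. The exits of senders are disposal arcs, with $w_i=1$. The exits of receivers are lost sales, with $w_i=3$. The savings are $v_0=v_1=v_2=2$ and $V_1=V_2=3$, and (F1)–(F3) hold.

For (F4), potentials lie in $[-1,2]$ at senders and in $[0,3]$ at receivers. The remaining arcs touching $G$ are:

- arcs of cost $5$ from other warehouses into $G$;
- arcs of cost $2$ from $G$ to the depot;
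- arcs of cost $3$ from $0$ to senders;
- disposal arcs of cost $1$ at receivers.

Each has adjusted cost at least $1$.

These conditions survive small changes in $(c,\lambda,\theta)$. If a tie between two exits is broken, the more expensive arc satisfies (F4). Theorem 3.3 therefore applies to an open set of instances.

We next turn to Euclidean networks.

*Proof of Theorem 3.4.* Scaling all costs does not affect Definition 3.2. Rescale the square so that a unit disc inside it contains $-\log(1-\theta)$ warehouses in expectation.

Let $r_n$ be the $\lceil\theta J\rceil$-th smallest distance from a region to its nearest warehouse. We may take $\mu$ to be the rescaled lost-sale cost minus $r_n$. A region then defaults to its nearest warehouse if that warehouse is within $r_n$, and to option $0$ otherwise.

For fixed $r$, the fraction of the square within distance $r$ of a warehouse has mean tending to $1-(1-\theta)^{r^2}$. Moving one warehouse changes this fraction by $O(1/n)$, so its variance tends to zero by the Efron–Stein inequality. The law of large numbers for the regions now gives $r_n\to1$ in probability. In particular, $\mu\to\infty$.

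Consider a disc of radius $10$ whose only warehouses, in coordinates centered on the disc, are
$$a=(0,0),\quad a'=(0,1),\quad b_1=(1,0),\quad b_1'=(2,0),\quad b_2=(-1,0),\quad b_2'=(-2,0).$$
Suppose that it contains exactly the following fourteen regions:

- One region lies at each sender.
- One lies on each link. It is displaced from the midpoint toward the receiver by $0.005$ for an inner link and $0.01$ for an outer link.
- One lies directly above $a'$, and one lies directly below each of the other five warehouses. The distance is $1.03$ for a sender and $0.97$ for a receiver.

If $r_n=1$, exits cost $0.03$, inner links cost $0.01$, and outer links cost $0.02$. Thus $V_1=V_2=0.05$ and $v_0=v_1=v_2=0.04$. Every other arc touching these warehouses costs at least $0.4$, while $|q_i|\le0.03$ in (F4). The configuration is a fork. It remains one if $r_n$ and all twenty points move by at most some fixed $\delta>0$.

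The square contains $\Theta(n)$ disjoint discs of radius $10$. Each displays this configuration, within tolerance $\delta$, with probability bounded away from zero for large $n$. Moving one point changes the number of such discs by at most two. This number therefore has mean $\Theta(n)$ and, by the Efron–Stein inequality, variance $O(n)$. It is positive with probability tending to one. Q.E.D.

## 6. Conclusion

We asked whether monotone warehouse-by-warehouse curves can deliver constant regret when inventory placement is a decision. On networks containing a fork they cannot: the best minimum-inventory regret in the class is $\Theta(\sqrt T)$, even with a fixed number of equally spaced updates. A single update triggered by stock deviations gives constant regret on every network.

The results are asymptotic in $T$ for a fixed network with $\theta<1$. The constant in our lower bound is very small, and we do not estimate the loss at practical horizons. We also do not characterize all networks on which index policies fail. The lower bound does not cover nonmonotone curves or indices with memory.

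## Appendix A: Proof of Lemma 4.5

Let $(x,\ell)$ be the tree solution, and put $n=\lfloor\Delta/2\rfloor$. For each region $j$, let $K_j$ be the set of its tree options that are not leaves. This set is nonempty, since it contains the next vertex on the path from $j$ to $0$. In particular, $\Delta\le\tau$. Define
$$r_{ij}=\frac{\lambda_j}{|K_j|}\quad(i\in K_j),\qquad r_i=\sum_{j:\,i\in K_j}r_{ij},\qquad r_*=\frac{\min_j\lambda_j}{I+1}.$$
The policy uses a timetable for $\tau-n$ periods. It then balances stock for the last $n$ periods, in the manner of Asadpour et al. (2020).

**The timetable.** Let $B_j$ be the total stock of the leaves adjacent to $j$. For $i\in K_j$, put $f_{ij}=x_{ij}-nr_{ij}\ge\Delta/2$. Then
$$B_j+\sum_{i\in K_j}f_{ij}=\lambda_j(\tau-n).$$
List $K_j$ as $i_1,i_2,\dots$, and assign these options consecutive blocks of periods. The block of $i_k$ ends at
$$t_k=\big\lfloor(B_j+f_{i_1j}+\dots+f_{i_kj})/\lambda_j\big\rfloor.$$
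An order from $j$ goes to a nonempty adjacent leaf if there is one. Otherwise it is offered to the option of the current block, and is lost if that option is an empty warehouse. This is an index rule.

Let $W'\le W$ be defined like $W$, using only the first $\tau-n$ periods. The number of orders from $j$ offered to $i_1,\dots,i_k$ is $(D_j(t_k)-B_j)^+$. It is within $W'$ of $f_{i_1j}+\dots+f_{i_kj}$. Hence each edge is offered its planned amount to within $2W'$. At the end of the timetable:

- at most $CW'$ orders have been lost to empty warehouses;
- the leaves adjacent to each region hold at most $(W'-\Delta/2)^+$ units;
- each non-leaf warehouse holds $nr_i+\ell_i$ units, to within $2JW'$.

Whatever happens next, $L\le C(W'+n)$. Fix a large constant $C_0$. On the event $\{\Delta\le C_0W'\}$, we get $L\le CW'$. This accounts for the second term of the lemma.

Now condition on a history with $\Delta>C_0W'$. Since $W'\ge1$, we have $n\ge\Delta/3$. For large $C_0$, no order has been lost to an empty warehouse, and all leaves adjacent to regions are empty. A non-leaf warehouse that is not binding has $\ell_i\ge\Delta$, so it holds at least $n$ units. It remains to show that the conditional expected loss is $O(1)$.

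**The balancing stage.** When $s$ periods remain, let $d_i$ be the stock of $i$ minus $r_is$ if $i$ is a binding non-leaf warehouse. Put $d_i=0$ for all other options. An order from $j$ goes to an available option in $K_j$ with the largest $d_i$, and is lost if there is none. This is an index rule with index $-d_i$ on $K_j$.

First consider the process in which stocks may become negative. The vector $d$ moves by at most $\sqrt2$ per period in Euclidean norm. Writing $d'$ for its next value,
$$\mathbb E\big[\|d'\|^2-\|d\|^2\mid d\big]\le2-2\sum_j\sum_{i\in K_j}r_{ij}\Big(\max_{k\in K_j}d_k-d_i\Big)\le2-2r_*\|d\|_\infty.$$
For the last inequality, follow the tree from a binding non-leaf warehouse $i$ toward $0$, until option $0$ or a nonbinding warehouse is reached. The regions on this path are distinct, so
$$|d_i|\le\sum_j\Big(\max_{k\in K_j}d_k-\min_{k\in K_j}d_k\Big).$$

By Jensen's inequality, $\|d\|$ has drift at most $-r_*/(2\sqrt I)$ whenever $\|d\|\ge2\sqrt I/r_*$. Its increments are bounded. A second-order expansion of the exponential, as in Hajek (1982), gives constants $\phi>0$ and $0<\psi\le\phi r_*$ such that
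$$\mathbb E\big[e^{\phi\|d'\|}\mid d\big]\le e^{-\psi}e^{\phi\|d\|}+C.$$

The initial vector $d^0$ satisfies $\|d^0\|\le2J\sqrt I\,W'$. For large $C_0$, we therefore have $\phi\|d^0\|\le\psi n/2$. Iterating the last display and applying Markov's inequality gives, when $s$ periods remain,
$$\mathbb P(\|d\|\ge r_*s)\le e^{-\phi r_*s}\Big(e^{\phi\|d^0\|-\psi(n-s)}+C\Big)\le Ce^{-\psi s/2}.$$

Let $s^*$ be the largest $s\in\{0,\dots,n\}$ at which $\|d\|\ge r_*s$. Then $s^*<n$ and $\mathbb Es^*=O(1)$. While more than $s^*$ periods remain, every binding non-leaf warehouse has positive stock, because $r_i\ge r_*$. The real and unconstrained processes therefore agree until $s^*$ periods remain, and no loss occurs before then. At that point, the binding warehouses hold $O(s^*+1)$ units in total. Hence $L\le C(s^*+1)$, and the conditional expected loss is $O(1)$. Q.E.D.
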